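\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Uniqueness of Fermi-sphere and Fermi-shells processes]{Uniqueness of the Fermi-sphere and Fermi-shells processes among stationary Rayleigh point processes with the same pair correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pair correlation function of a point process usually leaves its higher correlations undetermined. We prove that for free fermions a qualitative form of repulsion removes this freedom. Call a point process Rayleigh if its particle densities obey Fischer's inequality $\rho_{m+n}\le\rho_m\rho_n$ and if the numbers of points in disjoint regions are negatively correlated in every bounded, compactly supported external potential. For any dimension $d$ and any bounded Fermi sea symmetric about the origin, the Fermi gas is the only stationary Rayleigh process in $\R^d$ with its density and pair correlation function. This covers the sine process and all Fermi-sphere and Fermi-shells processes. No determinantal or Gibbsian structure is assumed. The same uniqueness holds without stationarity for real-analytic real projection kernels of finite rank and positive density, and for the Airy and Bessel kernels. It follows that, among stationary Rayleigh processes of unit density with $g_2(0)=0$, the Fermi-sphere process is the unique one whose structure factor becomes identically one at the smallest possible wavenumber. It also follows that, if Montgomery's pair correlation conjecture holds, the full GUE hypothesis for the Riemann zeta function is equivalent to the Rayleigh property of the limiting processes of its zeros. Counterexamples show that the theorem can fail for complex kernels and for kernels that are not projections.
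\end{abstract}

\noindent{\it Keywords}: Correlation functions, Point processes, Fermions, Negative dependence, Random matrix theory, Number theory

\maketitle

\section{Introduction}

The sine process describes the bulk eigenvalues of the Gaussian unitary ensemble (GUE) \cite{Dy70}, free fermions on a line and, conjecturally, the zeros of the Riemann zeta function \cite{Mo73}. Torquato, Scardicchio and Zachary \cite{TSZ} extended it to $\R^d$. Given a bounded measurable set $\Gamma=-\Gamma\subset\R^d$ of volume $(2\pi)^d$, called the Fermi sea, put
\begin{equation}\label{sea}
H_\Gamma(x,y)=\frac{1}{(2\pi)^d}\int_\Gamma \rme^{\rmi k\cdot(x-y)}\,\rmd k .
\end{equation}
The corresponding {\it Fermi gas} is the point process with $n$-particle densities $\det[H_\Gamma(x_i,x_j)]$. It has unit density and pair correlation function
\begin{equation}\label{g2}
g_2^\Gamma(r)=1-H_\Gamma(r,0)^2 .
\end{equation}
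It is called the Fermi-sphere process when $\Gamma$ is a ball, and a Fermi-shells process when $\Gamma$ is a finite union of concentric shells.

Two observations in section 3 of \cite{TSZ} are our starting point. The first is that the densities satisfy the inequalities of Fischer and Hadamard, which express the repulsion between the points. The second is that all of them can be recovered from $g_2$, by taking a square root in \eref{g2} and forming determinants. This recovery presupposes that the process is known to be determinantal. Pair statistics, however, are often the only information available, whether from a scattering experiment or from number theory. The purpose of this paper is to show that the determinantal form need not be assumed, because it follows from \eref{g2} and from inequalities that express repulsion.

Some assumption is needed, since pair statistics are in general degenerate \cite{JST}. The existence of processes with prescribed $g_2$ is studied in \cite{CL,KLS}, and the classical uniqueness theorem of Henderson \cite{He74} concerns Gibbs states of pair potentials. The latter does not fit the present problem, since fermionic densities generally involve interactions of three or more bodies \cite[appendix A]{TSZ}. In one dimension, the sine process has been characterized as the minimizer of a free energy \cite{EHL} and as a stationary solution of the Dobrushin--Lanford--Ruelle equations \cite{As26}. Both results take the logarithmic interaction as given. Extremal properties of the Fermi sphere are known within classes of determinantal processes \cite{BS,BL}. We know of no earlier result in which the pair correlation of a Fermi gas forces a process to be determinantal.

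Our notion of repulsion is a continuum version of the Rayleigh property from the theory of negative dependence \cite{Pe00,Wa08}. Apart from Fischer's inequality, it requires that attracting particles to one region never increases the mean number of particles in a disjoint region, whatever external potential is already present. It is implied by the strong Rayleigh property of Borcea, Br\"and\'en and Liggett \cite{BBL}. Our main result, theorem \ref{main}, contains the following statement.

\begin{quote}
{\it For every $d\ge1$ and every bounded symmetric Fermi sea $\Gamma$, the Fermi gas is the only stationary Rayleigh process in $\R^d$ with unit density and pair correlation function $g_2^\Gamma$.}
\end{quote}

The proof rests on the fact that, for a real kernel, the quantity which the Rayleigh inequality declares nonnegative is a perfect square. On a finite set, such squares characterize real determinantal polynomials \cite{KPV}. Here we know only two densities and must show that the square is forced. We bring two particles together and use a screening sum rule to prove that a limiting Rayleigh inequality is saturated. A saturated inequality is stationary under changes of the external potential, and this gives a first-order differential equation for the first unknown density. The equation degenerates on the nodal surfaces of the kernel, and a second use of the sum rule carries the solution across them.

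Section 2 gives the definitions. Section 3 recalls what we need about determinantal processes and states the theorem, which is proved in section 4. Section 5 contains the applications to the Fermi sphere and to the zeta function, and section 6 contains concluding remarks. The appendix gives counterexamples when hypotheses are dropped.

\section{Background on Point Processes}

\subsection{Definitions}

Let $X$ be a point process in a connected open set $U\subset\R^d$, and let $N(A)$ be its number of points in $A$. The $n$-particle density $\rho_n$, when it exists, is defined by
\begin{equation}\label{Tpsi}
\E\,T_\psi=\int_{U^n}\psi\,\rho_n,\qquad T_\psi=\sum\psi(x_{i_1},\ldots,x_{i_n}),
\end{equation}
where the sum runs over lists of points of $X$ with distinct indices. For a list $W$ of $|W|=n$ points we write $\rho(W)=\rho_n(W)$, and $\rho(\emptyset)=1$. If $\rho_n\le C_Q^n$ on $Q^n$ for each compact $Q\subset U$, the densities determine the law of $X$ \cite{So00}.

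For a stationary (translationally invariant) process of unit density in $\R^d$, the pair correlation function and the structure factor are given by
\begin{equation}
g_2(x-y)=\rho_2(x,y),\qquad S(k)=1-\int[1-g_2(r)]\,\rme^{-\rmi k\cdot r}\,\rmd r .
\end{equation}

\subsection{External Fields and the Rayleigh Property}

A {\it field} is a function $f=\rme^{-V}$, where the potential $V$ is real, bounded, measurable and compactly supported in $U$. The process in the field $f$ is obtained by weighting the law of $X$ by $\prod_if(x_i)$ and normalizing.

We call $X$ a {\it Rayleigh process} if its densities exist, $\rho_1$ is locally bounded, and the following two conditions hold.
\begin{itemize}
\item[(R1)] $\rho(W,W')\le\rho(W)\rho(W')$ for almost all lists $W$ and $W'$.
\item[(R2)] In every field, $\Cov[N(A),N(B)]\le0$ for all disjoint, relatively compact Borel sets $A,B\subset U$.
\end{itemize}

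By (R1), $\rho(W)\le\prod_{w\in W}\rho_1(w)$. Hence, for $f=1+\phi$, the series
\begin{equation}\label{Phi}
\Phi_W(f)=\sum_{m\ge0}\frac1{m!}\int\rho(W,u_1,\ldots,u_m)\,\phi(u_1)\cdots\phi(u_m)\,\rmd u_1\cdots\rmd u_m
\end{equation}
converges, and $|\Phi_W(f)|\le\rho(W)\exp\int|\phi|\rho_1$. For the empty list it is the partition function $\Phi(f)=\E\prod_if(x_i)$. We write $\delta_z$ for the functional derivative $\delta/\delta f(z)$, so that $\delta_z\Phi_W=\Phi_{zW}$ and $\Phi_W(1)=\rho(W)$. Condition (R2) says that, for every field,
\begin{equation}\label{ray}
\Phi\,\Phi_{xy}\le\Phi_x\Phi_y\qquad\mbox{for almost all }(x,y).
\end{equation}

A polynomial is {\it stable} if it has no zero at which all variables have positive imaginary part. Following \cite{BBL,LV}, we call $X$ {\it strongly Rayleigh} if, for all disjoint relatively compact Borel sets $A_1,\ldots,A_m$, the function $\E\prod_jz_j^{N(A_j)}$ is a locally uniform limit of stable probability generating polynomials. This property is preserved by rescaling the $z_j$. It implies that the counts are negatively associated, and that each $N(A)$ is a sum of independent Bernoulli and Poisson variables \cite[theorem 3.6 and proposition 3.7]{LV}. In particular $\E\,N(A)[N(A)-1]\le[\E\,N(A)]^2$, which excludes multiple points when $\rho_1$ is locally bounded. Negative association then gives (R1) and (R2). Thus a strongly Rayleigh process with locally bounded $\rho_1$ is Rayleigh. The stronger property is assumed only in corollary \ref{zeta}(b).

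\section{Determinantal Point Processes and Fermi Kernels}

A Hermitian, locally trace class kernel $H$ with $0\le H\le1$ as an operator defines a determinantal process \cite{Ma75,So00}. We mark its densities, and all quantities built from them, with an asterisk:
\begin{equation}
\rho^*(x_1,\ldots,x_n)=\det[H(x_i,x_j)]_{i,j=1}^n .
\end{equation}
If $H$ is continuous, this process is Rayleigh. Condition (R1) is Fischer's inequality for positive semidefinite matrices. For (R2), note that $\Phi^*(1+\phi)=\det(1+H^{1/2}\phi H^{1/2})$. Therefore $-\delta_x\delta_y\log\Phi^*$ is the squared modulus of the kernel of the Hermitian operator $H^{1/2}(1+H^{1/2}\phi H^{1/2})^{-1}H^{1/2}$. The Rayleigh class also contains many processes that are not determinantal. For example, it is closed under independent superposition.

We call $H$ a {\it Fermi kernel} on $U$ if it is real-valued, symmetric and real-analytic on $U\times U$, if $H(x,x)>0$ for all $x$, and if
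\begin{equation}\label{proj}
\int_UH(x,z)H(z,y)\,\rmd z=H(x,y).
\end{equation}
Thus $H(x,y)=\langle v_x,v_y\rangle$, where $v_x=H(x,\cdot)\in L^2(U)$. The map $x\mapsto v_x$ is analytic, because $\|\partial^\alpha v_x\|^2=\partial_x^\alpha\partial_y^\alpha H(x,y)|_{y=x}$.

Let $Y$ be a list with $\rho^*(Y)>0$, and let $u_x$ be the component of $v_x$ orthogonal to all $v_y$, $y\in Y$. The {\it pinned kernel} $H_Y(x,z)=\langle u_x,u_z\rangle=u_x(z)$ is analytic, vanishes when $x\in Y$, and satisfies
\begin{equation}\label{pin}
\rho^*(W,Y)=\rho^*(Y)\det[H_Y(w,w')]_{w,w'\in W}.
\end{equation}

\begin{theorem}\label{main}
Let $H$ be a Fermi kernel on $U$, and let $X$ be a Rayleigh process in $U$ with $\rho_1=\rho_1^*$ and $\rho_2=\rho_2^*$. Assume one of the following.
\begin{itemize}
\item[\rm(A)] $U=\R^d$, $H=H_\Gamma$ for a bounded Fermi sea $\Gamma=-\Gamma$, and $X$ is stationary.
\item[\rm(B)] There are compactly supported measurable functions $\chi_j:U\to[0,1]$ that tend to one pointwise and satisfy
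\[
\int\!\!\int[\chi_j(x)-\chi_j(y)]^2H(x,y)^2\,\rmd x\,\rmd y\to0 .
\]
\end{itemize}
Then $\rho_n=\rho_n^*$ for all $n$, so $X$ is the determinantal process with kernel $H$.
\end{theorem}

Condition (B) concerns the kernel alone. It is the variance criterion of Ghosh and Peres \cite{GP}. It holds for every Fermi kernel of finite rank, as one sees by taking indicators of an exhausting sequence of compact sets. This includes the GUE of any size, and closed shells of free fermions in a cavity or in an analytic trap in any dimension. It also holds for the Airy and Bessel kernels \cite{Bu16}.

\section{Reconstruction of the $n$-Particle Densities}

Throughout this section the hypotheses of theorem \ref{main} are in force. They are satisfied by the determinantal process itself, so everything proved for $X$ also applies to the starred quantities. We use repeatedly that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.

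\subsection{Concentrated Fields and Regularity}

At the outset the higher densities are only locally bounded measurable functions. We first show that the smoothness of $\rho_2$ near the diagonal makes all of them Lipschitz.

\begin{lemma}\label{reg}
The densities have continuous versions. For each compact $Q\subset U$ there is a constant $C$ such that, for points in $Q$,
\begin{equation}\label{lip}
\fl |\rho(x,Y)-\rho(y,Y)|\le C^{|Y|+1}|x-y|,\qquad \rho(x,y,Y)\le C^{|Y|+1}|x-y|^2 .
\end{equation}
Moreover, for every field, every $\theta\ge0$ and all $x,y,z,Y$,
\begin{equation}\label{mono}
\fl (\theta\Phi_Y+\Phi_{xY})(\theta\Phi_{yzY}+\Phi_{xyzY})\le(\theta\Phi_{yY}+\Phi_{xyY})(\theta\Phi_{zY}+\Phi_{xzY}).
\end{equation}
\end{lemma}

\begin{pf}
Since $\rho_2$ is smooth, nonnegative and zero on the diagonal, $\rho_2(x,y)\le C|x-y|^2$ on $Q$. With (R1), this gives the second bound in \eref{lip} almost everywhere.

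Fix a field $f$. Let $A_1,\ldots,A_n$ be small disjoint cubes of equal size centred at $x_1,\ldots,x_n$, and consider the entire function
\[
s\mapsto\Phi\Big(f+\sum_js_j1_{A_j}/|A_j|\Big).
\]
Its Taylor coefficients are averages of the $\Phi_W(f)$ over products of the cubes. Those in which a cube occurs twice tend to zero as the cubes shrink, by the bound just proved. The others converge for almost all $(x_1,\ldots,x_n)$, by Lebesgue's differentiation theorem. Hence the function converges, locally uniformly in $\mathbb{C}^n$, to
\[
P(s)=\sum_{I\subset\{1,\ldots,n\}}\Phi_{x_I}(f)\prod_{j\in I}s_j .
\]
By \eref{ray}, $P\,\partial_1\partial_2P\le\partial_1P\,\partial_2P$ on $[0,\infty)^n$. Apply this to the list $(y,z,x,Y)$ with $s_1=s_2=0$ and $s_3=1/\theta$, and let the remaining $s_j$ tend to infinity. This gives \eref{mono} almost everywhere for $\theta>0$, and hence for $\theta=0$.

Now take $f=1$ and $\theta=|x-y|$, and suppose that $\rho(Y)>0$. By (R1), every sublist of $Y$ has positive density. By \eref{mono}, the ratio
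\[
\frac{\theta\rho(y,Y)+\rho(x,y,Y)}{\theta\rho(Y)+\rho(x,Y)}
\]
does not decrease when a point is removed from $Y$. For the empty list it is at most $\theta(1+C\theta)$, because $\rho_1$ is smooth and positive. Therefore
\[
\rho(y,Y)\le(1+C\theta)\,[\rho(x,Y)+\theta\rho(Y)] .
\]
If $\rho(Y)=0$, this holds by (R1). Exchanging $x$ and $y$, we obtain the first bound in \eref{lip} almost everywhere. The mollifications of $\rho_n$ are thus locally equicontinuous, so $\rho_n$ has a continuous version. For these versions, (R1), \eref{ray}, \eref{lip} and \eref{mono} hold everywhere by continuity.
\end{pf}

We use the continuous versions from now on.

\subsection{Perfect Screening}

The next identity says that $n$ pinned particles expel, on average, exactly $n$ others. Sum rules of this kind are familiar for charged fluids \cite{Mar88}. Here they follow from the hyperuniformity encoded in $\rho_2$.

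\begin{lemma}\label{screen}
For almost every list $W$,
\begin{equation}\label{sum}
\int_U[\rho(W)\rho(z)-\rho(W,z)]\,\rmd z=|W|\,\rho(W).
\end{equation}
\end{lemma}

\begin{pf}
Denote the integrand by $\eta(W,z)$. It is nonnegative by (R1). Let $\psi\ge0$ be continuous with compact support in $U^n$, and let $\chi:U\to[0,1]$ have compact support. In the notation \eref{Tpsi},
\begin{equation}\label{cov}
\fl \Cov(T_\psi,T_\chi)=\int\psi(W)\Big[\rho(W)\sum_{w\in W}\chi(w)-\int\eta(W,z)\chi(z)\,\rmd z\Big]\rmd W .
\end{equation}
If $\chi_j\to1$ pointwise, then $\int\!\!\int\psi\eta\chi_j\to\int\!\!\int\psi\eta$, by Fatou's lemma and the bound $\chi_j\le1$. It therefore suffices to find such a sequence along which \eref{cov} tends to zero for every $\psi$.

In case (B), $\Var T_{\chi_j}$ is half the double integral in the hypothesis, and we apply the Cauchy--Schwarz inequality.

In case (A), let $\Lambda$ be a large cube, and put $\psi_\Lambda(W)=\int_\Lambda\psi(W-a)\,\rmd a$ and $\chi_\Lambda(z)=|\Lambda\cap(\Lambda-z)|/|\Lambda|$. By stationarity,
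\[
\Cov(T_\psi,T_{\chi_\Lambda})=|\Lambda|^{-1}\Cov[T_{\psi_\Lambda},N(\Lambda)].
\]
In $\E\,T_{\psi_\Lambda}^2$, the pairs of lists with no common particle contribute at most $(\E\,T_{\psi_\Lambda})^2$, by (R1). The remaining pairs contribute $O(|\Lambda|)$, since $\psi_\Lambda$ is uniformly bounded and is supported on lists of bounded diameter near $\Lambda$. Hence $\Var T_{\psi_\Lambda}=O(|\Lambda|)$. On the other hand, $\Var N(\Lambda)=\int_\Lambda\int_{\Lambda^c}H_\Gamma^2=o(|\Lambda|)$. The Cauchy--Schwarz inequality finishes the proof.
\end{pf}

\subsection{A Differential Equation for the First Unknown Density}

\begin{lemma}\label{ode}
Let $n\ge3$, and suppose that $\rho_m=\rho_m^*$ for all $m<n$. For almost every list $Y$ of $n-3$ points with $\rho(Y)>0$, the ratio
\begin{equation}\label{ratio}
\frac{\rho(x,z,w,Y)-\rho^*(x,z,w,Y)}{H_Y(x,z)H_Y(z,w)H_Y(w,x)}
\end{equation}
is a locally constant function of $(x,z,w)$ on the set where its denominator is nonzero.
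\end{lemma}

\begin{pf}
Write $G=H_Y$ and $\Psi_W=\Phi_{WY}/\rho(Y)$, and let $\varepsilon(x,z,w)$ be the numerator of \eref{ratio} divided by $\rho(Y)$. If $G$ has rank at most one, then $\rho(x,z,Y)=\rho^*(x,z,Y)=0$ by \eref{pin}, and $\varepsilon=0$ by (R1). We may therefore assume that its rank is at least two.

A prime denotes differentiation with respect to $x$ in a direction $e\in\R^d$. The Wronskian $G'(x,z)G(x,w)-G(x,z)G'(x,w)$ is analytic in $(e,x,z,w)$. It is not identically zero, since otherwise $G$ would have rank one. By Fubini's theorem and lemmas \ref{reg} and \ref{screen}, almost every $(Y,e,x)$ has the following properties:
\begin{itemize}
\item $r=G(x,x)>0$;
\item for almost all $(z,w)$, the Wronskian is nonzero and $\varepsilon'(x,z,w)$ exists;
\item \eref{sum} holds for $W=(x,Y)$, and for $W=(x,x+e/j,Y)$ for all large integers $j$.
\end{itemize}
Fix such a triple, and put $h=1/j$ and $y=x+he$. We write $r'$ for the derivative of $x\mapsto G(x,x)$.

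\medskip\noindent{\it Step 1: a monotone functional.}
Consider the functionals $(\Psi_y-\Psi_x)/h$ and $\Psi_{xy}/h^2$. By \eref{lip}, their $m$th kernels in the expansion \eref{Phi} are bounded by $C_Q^{m+1}$ on $Q^m$, uniformly in $h$. Pass to a subsequence along which all these kernels converge weak-$*$ on compact sets. The functionals then converge to functionals $\cA$ and $\cB$, given by series with the same bounds. For $\xi\in\R$ define
\begin{equation}\label{M}
\cM(\xi,f)=\frac{\xi^2\Psi(f)-\xi\cA(f)-\cB(f)}{\Psi_x(f)} .
\end{equation}
Here $f-1$ is supported in an arbitrary compact set $Q$ and is small enough in supremum norm that $\Psi$, $\Psi_x$ and, for small $h$, $\Psi_y$ are bounded below by a positive constant.

By \eref{mono}, the ratio
\[
R_\theta=\frac{\theta\Psi_y+\Psi_{xy}}{\theta\Psi+\Psi_x}
\]
satisfies $\delta_zR_\theta\le0$, so it is nonincreasing in $f$. For $\xi\ge0$ and $\theta=h\xi$ we have
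\[
\frac{\theta-R_\theta}{h^2}=\frac{\xi^2\Psi-\xi(\Psi_y-\Psi_x)/h-\Psi_{xy}/h^2}{h\xi\Psi+\Psi_x}\longrightarrow\cM(\xi,f).
\]
For $\xi<0$ the same limit is obtained by exchanging $x$ and $y$ in $R_\theta$ and taking $\theta=-h\xi$. Hence $\cM(\xi,\cdot)$ is nondecreasing for every real $\xi$, that is,
\begin{equation}\label{Mpos}
\delta_z\cM(\xi,f)\ge0\qquad\mbox{for almost every }z .
\end{equation}
For almost every $z$, the left side is continuous in $\xi$ and in $f-1\in L^1(Q)$. By separability, the exceptional set can be chosen independently of $\xi$ and $f$.

\medskip\noindent{\it Step 2: the inequality is saturated.}
For the determinantal process at $f=1$, a Schur complement shows that $\theta\Psi^*_W+\Psi^*_{xW}$ is $r+\theta$ times the determinant on $W$ of the kernel $G(a,b)-G(a,x)G(x,b)/(r+\theta)$. Consequently
\[
-\delta_zR^*_\theta=\Big[G(y,z)-\frac{G(y,x)G(x,z)}{r+\theta}\Big]^2 .
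\]
Put $\theta=h\xi$, divide by $h^2$, and use $G(y,x)=r+hr'/2+O(h^2)$. We find, first for $\xi\ge0$ and then for all $\xi$ because both sides are polynomials in $\xi$, that
\begin{equation}\label{square}
\fl \delta_z\cM^*(\xi,1)=\frac{G(x,z)^2}{r^2}(\xi-\xi_z)^2,\qquad \xi_z=\frac{r'}2-r\,\frac{G'(x,z)}{G(x,z)} .
\end{equation}
Here $G(x,z)\neq0$ for almost every $z$, since $G(x,x)>0$.

For $X$, differentiation of \eref{M} at $f=1$ gives
\[
r\,\delta_z\cM=\xi^2\Psi_z-\xi\,\delta_z\cA-\delta_z\cB-\cM\Psi_{xz}.
\]
Every term on the right except $\delta_z\cB$ involves only densities of order less than $n$. So the difference $b(z)=\delta_z\cM(\xi,1)-\delta_z\cM^*(\xi,1)$ does not depend on $\xi$. Taking $\xi=\xi_z$ in \eref{Mpos} shows that $b\ge0$ almost everywhere.

We now take $\xi=0$. The function $\delta_z\cM(0,1)$ is the local weak-$*$ limit of
\[
q_h(z)=\frac{\Psi_{xy}\Psi_{xz}-\Psi_x\Psi_{xyz}}{r^2h^2}\bigg|_{f=1}\ge0 .
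\]
The numerator equals $\Psi_x[\Psi_{xy}\rho(z)-\Psi_{xyz}]-\Psi_{xy}[\Psi_x\rho(z)-\Psi_{xz}]$. By \eref{sum}, its integral is $[(n-1)-(n-2)]\Psi_x\Psi_{xy}$. Therefore
\[
\fl \int q_h=\frac{\Psi_{xy}(1)}{rh^2}=\frac1{h^2}\Big\|u_y-\frac{G(x,y)}ru_x\Big\|^2\longrightarrow\Big\|u_x'-\frac{r'}{2r}u_x\Big\|^2=\int\delta_z\cM^*(0,1)\,\rmd z .
\]
Since $q_h\ge0$, the integral of its limit is at most the limit of its integrals. Thus $\int b\le0$, and $b=0$ almost everywhere. In other words, \eref{square} holds for $X$ as well.

\medskip\noindent{\it Step 3: variation of the field.}
For almost every $z$, the functional $f\mapsto\delta_z\cM(\xi_z,f)$ is nonnegative near $f=1$ and vanishes at $f=1$. Its first variation there is zero. By the symmetry of second derivatives,
\[
\delta_w\delta_z\cM(\xi,1)=0\qquad\mbox{at }\xi=\xi_z\mbox{ and at }\xi=\xi_w,
\]
for almost all $(z,w)$. The same is true of $\cM^*$.

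Differentiate the identity $\cM\Psi_x=\xi^2\Psi-\xi\cA-\cB$ twice at $f=1$, and subtract the starred identity. The terms containing first derivatives of $\cM$ cancel by step 2. By dominated convergence, $\delta_w\delta_z(\cA-\cA^*)=\varepsilon'$. Since $\cM(\xi,1)=[\xi^2-r'\xi-\cB(1)]/r$, we are left with
\[
-r^2\,\delta_w\delta_z(\cM-\cM^*)=\varepsilon\,\xi^2+(r\varepsilon'-r'\varepsilon)\,\xi+\beta,
\]
where $\beta$ does not depend on $\xi$. This polynomial vanishes at $\xi_z$ and $\xi_w$, which are distinct because the Wronskian is nonzero. Hence $\varepsilon(\xi_z+\xi_w)+r\varepsilon'-r'\varepsilon=0$. By \eref{square}, this is the equation
\begin{equation}\label{deq}
\varepsilon'=\varepsilon\,\Big[\frac{G'(x,z)}{G(x,z)}+\frac{G'(x,w)}{G(x,w)}\Big].
\end{equation}

For almost every $Y$, equation \eref{deq} holds for almost all $(e,x,z,w)$. The ratio \eref{ratio} is locally Lipschitz on its domain, and \eref{deq} says that its gradient in $x$ vanishes almost everywhere. It is symmetric in $x$, $z$ and $w$, so it is locally constant.
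\end{pf}

\subsection{The Three-Particle Density}

Let $\Omega$ be the set of triples with $H(x,y)H(y,z)H(z,x)\neq0$, which is open and dense in $U^3$. By lemma \ref{ode} with $n=3$,
\begin{equation}\label{c}
\fl \rho_3(x,y,z)-\rho_3^*(x,y,z)=2\,[c(x,y,z)-1]\,H(x,y)H(y,z)H(z,x),
\end{equation}
where $c$ is symmetric and locally constant on $\Omega$. Both densities vanish when two points coincide, so $c=1$ at such triples in $\Omega$. It remains to show that $c$ does not jump where a factor of $H$ vanishes.

Let $p(s)=p+se$, $0\le s\le1$, be a segment in $U$, and write $a_z(s)=H(p(s),z)$. Let $s_0\in(0,1)$ be an isolated zero of $a_z$. For $s<s_0<s'$ close to $s_0$, the value $c(p(s),p(s'),z)$ is a constant $\lambda$. We call the zero {\it transparent} if $\lambda=1$. For each $w$ with $\gamma(w)=H(p(s_0),w)H(w,z)\neq0$, let $c_-(w)$ and $c_+(w)$ be the values of $c(p(s),z,w)$ for $s$ just below and just above $s_0$. They are locally constant in $w$.

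\begin{lemma}\label{wall}
We have $|c_\pm(w)|\le1$. If the zero is transparent, then $c_+(w)=1$ if and only if $c_-(w)=1$.
\end{lemma}

\begin{pf}
Let $x=p(s)$, and let $\phi$ be bounded with compact support in $\{\gamma\neq0\}$. By \eref{ray}, $-\delta_x\delta_z\log\Phi\ge0$ in every field. We expand this at $f=1+\tau\phi$, for small $\tau$ of either sign. By \eref{c}, the third derivative of $\log\Phi$ at $f=1$ is $2c$ times the product of three kernels. Hence, for $s\ne s_0$ near $s_0$,
\begin{eqnarray*}
\fl 0\le H(x,z)^2-2\tau H(x,z)\int c(x,z,w)H(x,w)H(w,z)\phi(w)\,\rmd w\\
+\tau^2\int\!\!\int\kappa_x(w,w')\phi(w)\phi(w')\,\rmd w\,\rmd w'+O(|\tau|^3),
\end{eqnarray*}
uniformly in $s$. Here $\kappa_x(w,w')=-\frac12\delta_x\delta_z\delta_w\delta_{w'}\log\Phi|_{f=1}$ is a polynomial in the densities, and so it is continuous.

At $x=p(s_0)$ and $w'=w$, every density that enters $\kappa$ has its determinantal value. Indeed, those containing $w$ twice vanish, and $\rho_3(p(s_0),z,w)=\rho_3^*(p(s_0),z,w)$ follows from \eref{c} as $s\to s_0$. For the determinantal process, $\kappa$ is the sum of the products of $H$ along the three undirected cycles through $x,z,w,w'$, and two of these contain the factor $H(x,z)$. Thus $\kappa_{p(s_0)}(w,w)=\gamma(w)^2$.

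Take $\tau=H(x,z)$, divide by $\tau^2$, and let $s\to s_0$ from either side. Then let $\phi$ concentrate at two points $w$ and $w'$, with masses $\alpha/\gamma(w)$ and $\beta/\gamma(w')$. We obtain
\[
1-2[\alpha c_\pm(w)+\beta c_\pm(w')]+\alpha^2+2\mu\alpha\beta+\beta^2\ge0
\]
for all real $\alpha,\beta$, where $\mu=\kappa_{p(s_0)}(w,w')/[\gamma(w)\gamma(w')]$ is the same for both sides. Optimizing over a common factor in $\alpha$ and $\beta$ gives
\begin{equation}\label{gram}
[\alpha c_\pm(w)+\beta c_\pm(w')]^2\le\alpha^2+2\mu\alpha\beta+\beta^2 .
\end{equation}
The case $\beta=0$ proves the first claim.

For the second, take $w'=p(s')$ with $s'$ slightly larger than $s_0$. Then $c_+(w')=1$, because $s$ can be moved up to $s'$ within $\Omega$, and $c_-(w')=\lambda=1$. If $c_+(w)=1$, then \eref{gram} with the upper sign forces $\mu=1$. With the lower sign and $\beta=-\alpha$, it then gives $c_-(w)=1$. The converse is proved in the same way.
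\end{pf}

\begin{lemma}\label{transp}
For almost every segment in $U$ and almost every $z$, the function $a_z$ has finitely many zeros in $[0,1]$, and all of them are interior and transparent.
\end{lemma}

\begin{pf}
For almost every $z$ we have $a_z(0)a_z(1)\neq0$, so the zeros are interior and finite in number. Let $h=1/j$ be so small that $H(p(s),p(s'))>0$ whenever $|s-s'|\le h$. For $0\le s\le1-h$ put
\[
J_h(s,z)=[1-c(p(s),p(s+h),z)]\,a_z(s)\,a_z(s+h).
\]
Subtracting \eref{sum} for the two processes and using \eref{c}, we see that almost every segment satisfies
\begin{equation}\label{J}
\int J_h(s,z)\,\rmd z=0\qquad\mbox{for all large $j$ and almost all $s$.}
\end{equation}
Fix such a segment.

Suppose that $a_z(s)a_z(s+h)\neq0$, and follow $c(p(s'),z,p(s))$ as $s'$ increases from $s$ to $s+h$. It starts at one and can change only at zeros of $a_z$. By lemma \ref{wall} with $w=p(s)$, it stays in $[-1,1]$, and it stays equal to one as long as the zeros crossed are transparent.

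We argue by induction on $m\ge1$. Assume that, for almost every $z$, all zeros of multiplicity less than $m$ are transparent. This is vacuous for $m=1$. Let $\nu$ be the number of zeros of $a_z$ in $(s,s+h)$, counted with multiplicity.
\begin{itemize}
\item If $\nu<m$, then $J_h=0$.
\item If $\nu=m$, then $(-1)^mJ_h\ge0$.
\item If $\nu>m$, then Rolle's theorem gives $|a_z|\le h^{m+1}L(z)$ on $[s,s+h]$, where $L(z)=\max_{[0,1]}|a_z^{(m+1)}|$. Hence $|J_h|\le2h^{2m+2}L(z)^2$.
\end{itemize}
The function $L$ is square integrable, because $L(z)^2\le2\int_0^1(|a_z^{(m+1)}|^2+|a_z^{(m+2)}|^2)\,\rmd s$ and $s\mapsto v_{p(s)}$ is smooth in $L^2(U)$. By \eref{J}, the positive and negative parts of $J_h$ have the same integral. It follows that
\[
\int\!\!\int|J_h(s,z)|\,\rmd s\,\rmd z\le4h^{2m+2}\|L\|_2^2 .
\]
By Fatou's lemma, $\liminf_{h\to0}h^{-2m-1}\int|J_h(s,z)|\,\rmd s=0$ for almost every $z$.

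On the other hand, at a zero $s_0$ with $a_z(s)\sim b(s-s_0)^m$ and $b\neq0$,
\[
h^{-2m-1}\int_{s_0-h}^{s_0}|J_h(s,z)|\,\rmd s\longrightarrow(1-\lambda)\,b^2\int_0^1t^m(1-t)^m\,\rmd t .
\]
So, for almost every $z$, every zero of multiplicity $m$ has $\lambda=1$. This completes the induction.
\end{pf}

We can now identify $\rho_3$. Let $(x,y,z)\in\Omega$, and choose a polygonal path in $U$ with vertices $p_0=y,p_1,\ldots,p_l=x$. Then $c(p_0,y,z)=1$. Small independent perturbations of $y,z,p_0,\ldots,p_l$ change neither this value nor $c(p_l,y,z)$.

By lemma \ref{transp}, for almost every such perturbation the zeros of $H(\cdot,y)$ and $H(\cdot,z)$ on the path are finite in number, avoid the vertices and are transparent. For almost every $z$ the two sets of zeros are also disjoint, since $H(q,\cdot)\neq0$ almost everywhere for each fixed $q$. Lemma \ref{wall} now carries the value one along the path. Thus $c=1$ on $\Omega$, and $\rho_3=\rho_3^*$ everywhere by continuity.

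\subsection{Four or More Particles}

For $n\ge4$ no nodal surface has to be crossed, because lemma \ref{ode} can be applied with two different choices of the pinned particles.

Assume that $\rho_m=\rho_m^*$ for $m<n$. Fix $W=(x_2,x_3,x_4,Z)$ with $|Z|=n-4$, and put $\Delta(x)=\rho(x,W)-\rho^*(x,W)$. If $\rho(W)=0$, then $\Delta=0$ by (R1). Otherwise, consider the analytic functions
\[
\fl \alpha(x)=H_{x_4Z}(x,x_2)\,H_{x_4Z}(x,x_3),\qquad\beta(x)=H_{x_3Z}(x,x_2)\,H_{x_3Z}(x,x_4).
\]
We have $\alpha(x_4)=\beta(x_3)=0$. Since $\rho(W)>0$, we also have $H_{x_4Z}(x_3,x_3)>0$, so that $\alpha(x_3)\neq0$ for almost every $x_2$. Likewise $\beta(x_4)\neq0$. Thus, for almost every such $W$, the functions $\alpha$ and $\beta$ are linearly independent on $U$, and hence on every ball in $U$.

By lemma \ref{ode}, on any ball where $\alpha\beta\neq0$, the function $\Delta$ is a constant multiple of $\alpha$ and also a constant multiple of $\beta$. It therefore vanishes there. By continuity, $\rho_n=\rho_n^*$ everywhere. Induction on $n$ completes the proof of theorem \ref{main}.\hfill$\square$

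\section{Consequences for Fermi Gases and the Zeta Function}

\subsection{One-Sided Bounds and Convergence}

For a stationary Rayleigh process of unit density, the function $F=1-g_2$ satisfies
\begin{equation}\label{F}
0\le F\le1,\qquad\int F\le1 .
\end{equation}
The first pair of bounds follows from (R1) and $g_2\ge0$. The last holds because the number variance of a large cube is nonnegative. These facts allow an inequality to replace the equality in theorem \ref{main}. Let $S_\Gamma$ be the structure factor of the Fermi gas.

\begin{corollary}\label{oneside}
Let $\Gamma$ be a bounded symmetric Fermi sea and $X$ a stationary Rayleigh process of unit density. If $g_2\le g_2^\Gamma$ almost everywhere, or if $S\le S_\Gamma$ everywhere, then $X$ is the Fermi gas.
\end{corollary}

\begin{pf}
Put $F^*=1-g_2^\Gamma$, so that $\int F^*=F^*(0)=1$. In the first case $F\ge F^*$, and \eref{F} gives $F=F^*$. In the second case the Fourier transforms satisfy $\tilde F\ge\tilde F^*\ge0$. Gaussian smoothing and monotone convergence give $\int\tilde F\le(2\pi)^d\|F\|_\infty\le(2\pi)^d=\int\tilde F^*$, so again $F=F^*$. Now apply theorem \ref{main}.
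\end{pf}

Convergence to a Fermi gas can likewise be checked on two densities.

\begin{corollary}
Let $H$ be a Fermi kernel, and let $X_j$ be Rayleigh processes whose one-particle densities are locally bounded uniformly in $j$. Suppose that their first two densities converge vaguely to $\rho_1^*$ and $\rho_2^*$. Assume either (B), or that $H=H_\Gamma$ and each $X_j$ is stationary. Then $X_j$ converges in law to the determinantal process with kernel $H$.
\end{corollary}

\begin{pf}
By (R1), every subsequence has a further subsequence along which the laws converge and all densities converge locally weak-$*$ to those of the limit. The series for $\Phi(f)$ then converge as well. So (R2) passes to the limit, and so does (R1), which can be tested on product sets. Stationarity is also preserved. Theorem \ref{main} identifies the limit.
\end{pf}

\subsection{An Intrinsic Characterization of the Fermi Sphere}

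At unit density the Fermi sphere has radius $k_F=2\sqrt\pi\,[(d/2)!]^{1/d}$, and its structure factor equals one for $|k|\ge2k_F$ \cite{TSZ}. This property singles it out. The inequality below is the known solution of Tur\'an's extremal problem for the ball \cite{Go01}. The new part is the identification of the process in the case of equality.

\begin{corollary}\label{sphere}
Let $X$ be a stationary Rayleigh process of unit density in $\R^d$. Suppose that $S(k)=1$ for $|k|\ge2K$, so that $g_2$ has a continuous version, and that $g_2(0)=0$. Then $K\ge k_F$. If $K=k_F$, then $X$ is the Fermi-sphere process.
\end{corollary}

\begin{pf}
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2}$. We use the quadrature formula of Ben Ghanem and Frappier \cite{BF}, in the form of \cite[theorem 3.1]{Co02}. It states that there are weights $\omega_m>0$ such that every radial Schwartz function $u$ with spectrum in $|k|\le2K$ satisfies
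\[
\int_{\R^d}u=(k_F/K)^d\,u(0)+\sum_{m\ge1}\omega_m\,u(j_m/K).
\]
For $d=1$ this is Poisson summation. Let $\bar F$ be the spherical average of $F$, and let $\varphi\ge0$ be a radial Schwartz function with spectrum in the same ball and $\varphi(0)=1$. Apply the formula to $\bar F((1-t)x)\varphi(tx)$ and let $t\downarrow0$. By \eref{F} and Fatou's lemma,
\[
1\ge(k_F/K)^d+\sum_{m\ge1}\omega_m\bar F(j_m/K).
\]
Hence $K\ge k_F$. If $K=k_F$, then $F$ vanishes on each sphere of radius $j_m/k_F$, and it does so to second order because $F\ge0$.

In that case let $H_0(r)$ be the radial profile of the Fermi-sphere kernel. It is a multiple of $r^{-d/2}J_{d/2}(k_Fr)$, and its complex zeros are the simple zeros $\pm j_m/k_F$. For a unit vector $e$, the quotient $F(\zeta e)/H_0(\zeta)^2$ is therefore entire in $\zeta$. The numerator is $O(\exp(2k_F|{\rm Im}\,\zeta|))$. On large circles passing midway between the zeros, the Bessel asymptotics give $|H_0(\zeta)|\ge C^{-1}|\zeta|^{-(d+1)/2}\exp(k_F|{\rm Im}\,\zeta|)$. So the quotient is a polynomial.

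For almost every $e$ we have $\int_0^\infty F(re)r^{d-1}\rmd r<\infty$, whereas $\int_0^\infty H_0(r)^2r^d\,\rmd r=\infty$. The polynomial is thus constant, and it equals $F(0)=1$. Hence $F=H_0^2$, and theorem \ref{main} applies.
\end{pf}

\subsection{Zeros of the Riemann Zeta Function}

Let $\tau$ be uniformly distributed in $[T,2T]$. Let $X_T$ consist of the points $(\gamma-\tau)(\log T)/2\pi$, where $\gamma$ runs with multiplicity over the ordinates of the nontrivial zeros. The GUE hypothesis is equivalent to the convergence in law of $X_T$ to the sine process \cite{AR}. We use Montgomery's pair correlation conjecture in the form that the second factorial moment measure of $X_T$ converges vaguely to that of the sine process.

By the Riemann--von Mangoldt formula, the mean density of $X_T$ tends to one, so the family is tight. Every limit point as $T\to\infty$ is stationary, because a shift of $\tau$ by $O(1/\log T)$ has a vanishing effect on its law.

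\begin{corollary}\label{zeta}
{\rm(a)} Assume the pair correlation conjecture. Then the GUE hypothesis holds if and only if every limit point of $X_T$ is Rayleigh.

{\rm(b)} Assume the Riemann hypothesis. Then the GUE hypothesis holds if and only if every limit point of $X_T$ is strongly Rayleigh.
\end{corollary}

\begin{pf}
The sine process is Rayleigh by section 3. It is also strongly Rayleigh. Indeed, its generating functions are $\det[1+\sum_j(z_j-1)H1_{A_j}H]$, and their finite-dimensional compressions are stable probability generating polynomials \cite{BBL}. It remains to identify a limit point $X$ that has the property in question.

(a) The hypothesis bounds the second moments of the counts of $X_T$, so $X$ has unit density. Fatou's lemma shows that its pair correlation function is at most that of the sine process. Corollary \ref{oneside} applies with $\Gamma=[-\pi,\pi]$.

(b) Let $u$ be a real Schwartz function whose Fourier transform $\tilde u$ is supported in $(-2\pi,2\pi)$. Montgomery's theorem \cite{Mo73} (see \cite{LR} for this formulation) gives
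\[
\Var\sum_{x\in X_T}u(x)\longrightarrow\frac1{2\pi}\int\frac{|k|}{2\pi}\,|\tilde u(k)|^2\,\rmd k .
\]
Taking $u\ge1_{[0,1]}$ bounds the second moments of the counts, so $X$ has unit density and is Rayleigh. The tails of the sums are uniformly small in mean, by the Riemann--von Mangoldt formula, so the sums converge in law along the subsequence. Fatou's lemma then gives $S(k)\le|k|/2\pi$ for $|k|<2\pi$.

Finally we show that $S\le1$ everywhere. Let $P$ be a stable probability generating polynomial. Its homogenization is stable \cite[section 4]{BBL}, so it does not vanish when all its arguments lie in an open half-plane bounded by a line through the origin. Hence, for real $u_j$, the polynomial $t\mapsto P(1+tu_1,\ldots,1+tu_m)$ has only real zeros, and the second derivative of its logarithm at $t=0$ is nonpositive. Passing to the limit, we obtain $\Var\sum_{x\in X}u(x)\le\int u^2$ for all real step functions $u$, which means that $S\le1$.

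Thus $S(k)\le\min(|k|/2\pi,1)$, which is the structure factor of the sine process. Corollary \ref{oneside} applies again.
\end{pf}

The known band-limited correlations of the zeros, even of all orders, do not by themselves identify the sine process \cite{LR}. Part (b) shows that the strong Rayleigh property supplies exactly the missing information. We do not prove either Rayleigh property for the zeros.

\section{Conclusions and Discussion}

We have shown that, within the class of stationary Rayleigh processes, the pair correlation function of a Fermi gas with a bounded symmetric Fermi sea determines every correlation function. The many-body interactions of these gases are therefore fixed by their pair statistics and by the sign of their response to external potentials. In particular, corollary \ref{sphere} describes the Fermi-sphere process in every dimension without reference to determinants or wavefunctions. This gives a precise sense in which the process of \cite{TSZ} is the canonical extension of the sine process to $\R^d$.

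Several questions remain open. Stationarity was used only to prove the sum rule \eref{sum}, and we do not know whether it can be dropped when (B) fails. Our proof needs a real kernel. Uniqueness is false for some complex projection kernels, but we do not know whether it holds for the Ginibre process \cite{Gi65}. Finally, our convergence statement rests on compactness. It would be useful to bound the error in $\rho_n$ explicitly in terms of the error in $\rho_2$.

\appendix
\section{On the Necessity of the Hypotheses}

We give three examples in which one hypothesis of theorem \ref{main} is dropped and the conclusion fails.

{\it A Fermi sea that is not symmetric.} Let $A\subset\R$ be a finite union of bounded intervals of total length $2\pi$ whose uniform distribution has third central moment $\mu_3\neq0$. Put $a(s)=(2\pi)^{-1}\int_A\rme^{\rmi ks}\rmd k$. The planar Fermi seas $A\times A$ and $A\times(-A)$ have kernels $a(r_1)a(r_2)$ and $a(r_1)\overline{a(r_2)}$. They define stationary Rayleigh processes with the same density and the same $g_2$. At the points $(0,0)$, $(s,s)$ and $(2s,2s)$, the cyclic products of the kernels are $t^2$ and $|t|^2$, where $t=a(s)^2a(-2s)$. Since $\arg t=\mu_3s^3+O(s^5)$, the three-particle densities differ for small $s\neq0$.

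{\it A real kernel that is not a projection.} In $\R^2$, the kernel $\frac12\exp(-\pi|x-y|^2/2)$ has Fourier transform $\exp(-|k|^2/2\pi)\le1$, so it defines a stationary determinantal process. Compare it with the Ginibre process of unit density from which each point is deleted independently with probability $1/2$. The kernel of the latter is the same Gaussian multiplied by $\exp[\rmi\pi(x_2y_1-x_1y_2)]$. The two processes have the same $\rho_1$ and $\rho_2$. The cyclic terms in $\rho_3$ differ by the factor $\cos(2\pi\sigma)$, where $\sigma$ is the area of the triangle formed by the three points.

{\it Fischer's inequality without external fields.} Let $H$ be a Fermi kernel of rank three, such as that of the $3\times3$ GUE. Choose a triple at which $\rho_3^*>0$ and all off-diagonal values of $H$ are nonzero. Fischer's inequalities are strict near this triple. Let $\phi_1,\phi_2,\phi_3$ be nonzero bounded functions of mean zero, supported in small disjoint balls around the three points. Add to the joint density of the three particles a small multiple of the symmetrization of $\phi_1(x)\phi_2(y)\phi_3(z)$. The result is a different point process with the same $\rho_1$ and $\rho_2$ that still satisfies (R1). Hence (R2) cannot be omitted.

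\section*{References}

\begin{thebibliography}{99}

\bibitem{Dy70}
Dyson F J, \emph{Correlations between eigenvalues of a random matrix}, 1970 \emph{Commun. Math. Phys.} {\bf 19} 235

\bibitem{Mo73}
Montgomery H L, \emph{The pair correlation of zeros of the zeta function}, 1973 \emph{Proc. Sympos. Pure Math.} {\bf 24} 181

\bibitem{TSZ}
Torquato S, Scardicchio A and Zachary C E, \emph{Point processes in arbitrary dimension from fermionic gases, random matrix theory, and number theory}, 2008 \emph{J. Stat. Mech.} P11019 [arXiv:0809.0449]

\bibitem{JST}
Jiao Y, Stillinger F H and Torquato S, \emph{Geometrical ambiguity of pair statistics: point configurations}, 2010 \emph{Phys. Rev. E} {\bf 81} 011105

\bibitem{CL}
Costin O and Lebowitz J L, \emph{On the construction of particle distributions with specified single and pair densities}, 2004 \emph{J. Phys. Chem. B} {\bf 108} 19614

\bibitem{KLS}
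Kuna T, Lebowitz J L and Speer E R, \emph{Realizability of point processes}, 2007 \emph{J. Stat. Phys.} {\bf 129} 417

\bibitem{He74}
Henderson R L, \emph{A uniqueness theorem for fluid pair correlation functions}, 1974 \emph{Phys. Lett. A} {\bf 49} 197

\bibitem{EHL}
Erbar M, Huesmann M and Lebl\'e T, \emph{The one-dimensional log-gas free energy has a unique minimizer}, 2021 \emph{Commun. Pure Appl. Math.} {\bf 74} 615

\bibitem{As26}
Assiotis T, \emph{Uniqueness for DLR equations of Sine$_\beta$}, 2026 arXiv:2609.06832

\bibitem{BS}
Borodin A and Serfaty S, \emph{Renormalized energy concentration in random matrices}, 2013 \emph{Commun. Math. Phys.} {\bf 320} 199

\bibitem{BL}
Biscio C A N and Lavancier F, \emph{Quantifying repulsiveness of determinantal point processes}, 2016 \emph{Bernoulli} {\bf 22} 2001

\bibitem{Pe00}
Pemantle R, \emph{Towards a theory of negative dependence}, 2000 \emph{J. Math. Phys.} {\bf 41} 1371

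\bibitem{Wa08}
Wagner D G, \emph{Negatively correlated random variables and Mason's conjecture for independent sets in matroids}, 2008 \emph{Ann. Comb.} {\bf 12} 211

\bibitem{BBL}
Borcea J, Br\"and\'en P and Liggett T M, \emph{Negative dependence and the geometry of polynomials}, 2009 \emph{J. Amer. Math. Soc.} {\bf 22} 521

\bibitem{KPV}
Kummer M, Plaumann D and Vinzant C, \emph{Hyperbolic polynomials, interlacers, and sums of squares}, 2015 \emph{Math. Program.} {\bf 153} 223

\bibitem{So00}
Soshnikov A, \emph{Determinantal random point fields}, 2000 \emph{Russian Math. Surveys} {\bf 55} 923

\bibitem{LV}
Liggett T M and Vandenberg-Rodes A, \emph{Stability on $\{0,1,2,\ldots\}^S$: birth-death chains and particle systems}, 2010 arXiv:1009.4899

\bibitem{Ma75}
Macchi O, \emph{The coincidence approach to stochastic point processes}, 1975 \emph{Adv. Appl. Probab.} {\bf 7} 83

\bibitem{GP}
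Ghosh S and Peres Y, \emph{Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues}, 2017 \emph{Duke Math. J.} {\bf 166} 1789

\bibitem{Bu16}
Bufetov A I, \emph{Rigidity of determinantal point processes with the Airy, the Bessel and the Gamma kernel}, 2016 \emph{Bull. Math. Sci.} {\bf 6} 163

\bibitem{Mar88}
Martin Ph A, \emph{Sum rules in charged fluids}, 1988 \emph{Rev. Mod. Phys.} {\bf 60} 1075

\bibitem{Go01}
Gorbachev D V, \emph{Extremum problem for periodic functions supported in a ball}, 2001 \emph{Math. Notes} {\bf 69} 313

\bibitem{BF}
Ben Ghanem R and Frappier C, \emph{Explicit quadrature formulae for entire functions of exponential type}, 1998 \emph{J. Approx. Theory} {\bf 92} 267

\bibitem{Co02}
Cohn H, \emph{New upper bounds on sphere packings II}, 2002 \emph{Geom. Topol.} {\bf 6} 329

\bibitem{AR}
Arias de Reyna J and Rodgers B, \emph{On convergence of points to limiting processes, with an application to zeta zeros}, 2023 arXiv:2311.13441

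\bibitem{LR}
Lagarias J C and Rodgers B, \emph{Higher correlations and the Alternative Hypothesis}, 2019 arXiv:1905.12123

\bibitem{Gi65}
Ginibre J, \emph{Statistical ensembles of complex, quaternion, and real matrices}, 1965 \emph{J. Math. Phys.} {\bf 6} 440

\end{thebibliography}
\end{document}
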